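# Detecting and counting correlated signals below the spectral threshold when most entries are missing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study two real datasets, each a fixed-rank Gaussian signal plus Gaussian noise, with uniformly random signal subspaces and dimensions proportional to the sample size $n$. Entries are observed independently with probabilities $\gamma_x$ and $\gamma_y$. For fixed probabilities, Asendorf and Nadakuditi showed that missing entries affect informative canonical correlation analysis by multiplying each signal-to-noise ratio (SNR) by the observation probability.**

**We determine when this reduction describes the limits of all methods. Fix the reduced SNRs strictly below the joint spectral threshold, and let $n^{-1+\delta}\le\gamma_x,\gamma_y\le1-\delta$. Correlation can then be detected consistently if and only if $n\gamma_x\gamma_y\to0$. The number of correlated components, capped at $J$, can be estimated consistently throughout this region if and only if $\gamma_x\gamma_y=o(n^{-2+1/J})$, although the signal subspaces cannot be estimated. The lower bounds come from a classification: below the spectral threshold, two models can be told apart exactly when they differ in a sufficiently well measured moment indexed by a tree.**

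***Index Terms*—Canonical correlation analysis, Missing data, Detection limits, Contiguity**

## I. Introduction

Canonical correlation analysis (CCA) [1] looks for latent signals shared by two datasets. Its empirical version has a phase transition when the dimensions are comparable to the sample size [2]. Asendorf and Nadakuditi [3] proposed informative CCA (ICCA), which keeps only the leading singular vectors of each dataset, with the aim of inferring the number of correlated components. Their Theorem V.3 treats entries observed with a fixed probability $\gamma$. It shows that an SNR $\theta^2$ acts as $\gamma\theta^2$, so that ICCA succeeds when every signal has $\gamma\theta^2>\sqrt c$. Here $c$ is the ratio of dimension to sample size.

For complete data, the possible improvement over ICCA is now known in rank one. Keup and Zdeborová [4] identified a joint threshold that uses both datasets at once, and Li [5] attained it by counting cycles. Du, Hu and Lepsveridze [6] gave a spectral test and a matching lower bound against pure noise. See [7] for a multi-view analogue. Missing entries have been studied for partial least squares [8], for a spectral independence test [9], and for a single very sparsely observed matrix [10]. To our knowledge, the limits of correlation detection and of counting were not known when $\gamma\to0$.

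One might expect $\gamma\theta^2$ to govern these problems as long as each sample retains many entries. We show that it stops governing detection at $\gamma\asymp n^{-1/2}$, when each sample still has about $\sqrt n$ entries. Beyond that point the energies of the individual samples reveal correlation at arbitrarily small fixed $\gamma\theta^2$. These energies form the diagonal of the Gram matrix, which spectral methods for incomplete data often discard [11]. Further transitions occur at $n^{-3/4},n^{-5/6},\dots$, and each allows one more component to be counted. We prove that none of these transitions can be improved.

The lower bounds are the main difficulty. When $\gamma\to0$, both hypotheses can be asymptotically singular to pure noise, so the usual second moment comparison with noise [6], [12] does not suffice. We first prove that, below the spectral threshold, the signs of the entries carry only bounded information. This step adapts the cavity method [13], [14]. We then expand the conditional law of each magnitude to arbitrary polynomial accuracy and show that only trees matter. Tree statistics were used for a different correlation problem in [15]. Counting planted structures without finding them was studied for low-degree tests in [16].

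Section II gives the model and Section III the statistics. Section IV states the results, Section V gives an example, and Section VI concludes. Proofs are in the Appendix.

## II. Setup

We use the real version of the missing data model of [3], with SNRs that may depend on $n$:

$$X=(\sqrt{\tau_x}\,U_xS_x+Z_x)\odot M_x,\qquad Y=(\sqrt{\tau_y}\,U_yS_y+Z_y)\odot M_y. \tag{1}$$

For $z\in\{x,y\}$, the noise $Z_z$ is $p_z\times n$ with independent $\mathcal N(0,1)$ entries. The mask $M_z$ has independent Bernoulli$(\gamma_z)$ entries and is observed. The loading matrix $U_z$ is uniform among $p_z\times k_z$ matrices with orthonormal columns. The $n$ pairs of columns $(s_x,s_y)$ of $(S_x,S_y)$ are independent centered Gaussian vectors with the fixed covariance

$$\Sigma=\begin{bmatrix}\Theta_x&K\\K^T&\Theta_y\end{bmatrix}.$$

The noises, masks, loadings and signal pair are independent. The number of correlated components is $k=\operatorname{rank}K$. The scales $\tau_z>0$ and probabilities $\gamma_z$ are known, and $\mathbb P_\Sigma$ denotes the law of the data. Put

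$$\eta_z=\gamma_z\tau_z^2/n.$$

The following is assumed throughout.

**Assumption II.1.** *As $n\to\infty$, $p_z/n\to c_z\in(0,\infty)$ and $\gamma_z\tau_z\to\kappa_z\in[0,\infty)$. For some fixed $\delta\in(0,1/2)$,*

$$1/n\le\gamma_z\le1-\delta,\qquad \eta_z\le n^{-\delta}.$$

The main case is $\tau_z=1/\gamma_z$, where the reduced SNRs of [3] are fixed. Then $\eta_z=1/(n\gamma_z)$, and the last condition says $\gamma_z\ge n^{-1+\delta}$.

With $g_z=\kappa_z^2/c_z$, define

$$\Lambda(\Sigma)=\lambda_{\max}\begin{bmatrix}g_x\,\Theta_x\otimes\Theta_x&\sqrt{g_xg_y}\,K\otimes K\\ \sqrt{g_xg_y}\,K^T\otimes K^T&g_y\,\Theta_y\otimes\Theta_y\end{bmatrix}. \tag{2}$$

We call $\Sigma$ *subcritical* if $\Lambda(\Sigma)<1$. In rank one, write $\Theta_z=\theta_z^2$, $K=\rho\theta_x\theta_y$ and $a_z=g_z\theta_z^4$. Subcriticality then means

$$a_x<1,\qquad a_y<1,\qquad \rho^4a_xa_y<(1-a_x)(1-a_y).$$

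This is the threshold of [4]–[6] at the reduced SNRs. The ICCA condition is $\min(a_x,a_y)>1$.

A test is *consistent* if both error probabilities tend to zero. *Detecting correlation* means testing $\Sigma$ against the model with the same $\Theta_x,\Theta_y$ and $K=0$.

## III. Detection of correlated signals using tree statistics

Let $E_{x,t}=\sum_i(M_x)_{it}(X_{it}^2-1)$ be the excess energy of sample $t$, and let $\bar E_x$ be its average over $t$. Define $E_{y,t}$ and $\bar E_y$ in the same way. The energy statistic is

$$T=\frac{\sum_t(E_{x,t}-\bar E_x)(E_{y,t}-\bar E_y)}{2\sqrt{n\gamma_x\gamma_yp_xp_y}}. \tag{3}$$

To generalize it, consider the complete bipartite graph with the rows of both datasets on one side and the samples on the other. An edge $e=(i,t)$ has the type $z(e)$ of its row, a mask bit $M_e$ and a value $x_e$.

A *weighted tree* $b$ is a finite tree of this form, with typed rows and an integer $b_e\ge1$ on each edge. Its *moment* is

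$$m_\Sigma(b)=\mathbb E\prod_{e=(i,t)}\big(u_i^Ts_{z(e),t}\big)^{2b_e}, \tag{4}$$

where the $u_i$ are independent standard Gaussian vectors, independent of the signals. Its *visibility* is

$$\omega_n(b)=n\prod_ew_{z(e)}(b_e),\qquad w_z(j)=n\gamma_z(\tau_z/n)^{2j}\le\eta_z^j. \tag{5}$$

Note that $w_z(1)=\eta_z$. Only the finitely many trees with $\sum_eb_e<1/\delta$ can have $\omega_n(b)>1$.

Let $\mathrm{He}_j$ be the monic Hermite polynomials for $\mathcal N(0,1)$, and put $\varepsilon_z^2=\tau_z/p_z$. Define $\widehat m(b)$ as the average, over all injective type-preserving placements of $b$ in the graph, of

$$\prod_e\frac{M_e\,\mathrm{He}_{2b_e}(x_e)}{\gamma_{z(e)}\,\varepsilon_{z(e)}^{2b_e}}.$$

For fixed $b$ this is computable in polynomial time.

**Proposition III.1.** *For every $\Sigma$ and every weighted tree $b$, $\ \widehat m(b)=m_\Sigma(b)+O_P(\omega_n(b)^{-1/2})$.*

*Proof.* See Appendix. □

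## IV. Main Results

### A. Classification below the spectral threshold

Below the spectral threshold, the tree statistics solve every testing problem between fixed models that can be solved consistently.

**Theorem IV.1.** *Under Assumption II.1, let $\Sigma$ and $\Sigma'$ be subcritical, possibly with different signal dimensions. A consistent test between $\mathbb P_\Sigma$ and $\mathbb P_{\Sigma'}$ exists if and only if*

$$\Omega_n:=\sup\{\omega_n(b):m_\Sigma(b)\ne m_{\Sigma'}(b)\}\to\infty,$$

*where the supremum is over weighted trees and $\sup\emptyset=0$.*

*Proof.* See Appendix. □

### B. Detecting correlation

**Theorem IV.2.** *Under Assumption II.1, let $K\ne0$.*

*(a) If $n\eta_x\eta_y\to\infty$, the test that rejects when $T>(n\eta_x\eta_y)^{1/4}$ detects correlation consistently. This also holds for deterministic orthonormal loadings with entries $O(n^{-1/2}\log^Cn)$.*

*(b) If $\Sigma$ is subcritical and $n\eta_x\eta_y\not\to\infty$, no test detects correlation consistently.*

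*Proof.* See Appendix. □

The condition on the loadings in (a) is the low-coherence condition of [3]. Adding a cycle test of the kind used in [5] completes the rank-one phase diagram, apart from its boundary.

**Corollary IV.1.** *Let $k_x=k_y=1$, $K\neq0$, $\tau_z=1/\gamma_z$ and $n^{-1+\delta}\le\gamma_z\le1-\delta$. If $\Lambda(\Sigma)\ne1$, correlation can be detected consistently if and only if*

$$\Lambda(\Sigma)>1\qquad\text{or}\qquad n\gamma_x\gamma_y\to0.$$

*Proof.* See Appendix. □

### C. Counting correlated components

**Theorem IV.3.** *Under Assumption II.1, fix an integer $J\ge1$.*

*(a) If $n(\eta_x\eta_y)^J\to\infty$, there is a polynomial-time estimator $\widehat k$, using no knowledge of $\Sigma$, $k_x$ or $k_y$, such that $\mathbb P_\Sigma(\widehat k=\min(k,J))\to1$ for every $\Sigma$.*

*(b) Suppose that $n(\eta_x\eta_y)^J\not\to\infty$. Let $\Sigma$ be subcritical, with $\Theta_z=\theta_z^2I_J$, $\theta_z>0$, and with $K$ of rank $J-1$ having distinct nonzero singular values below $\theta_x\theta_y$. Then there is a subcritical $\Sigma'$ with the same marginals and $\operatorname{rank}K'=J$ that no test distinguishes consistently from $\Sigma$.*

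*Proof.* See Appendix. □

Models as in (b) always exist, since $\theta_x,\theta_y$ may be taken small. The components counted in (a) cannot be located when $\Sigma$ is subcritical.

**Proposition IV.1.** *Under Assumption II.1, if $\Sigma$ is subcritical, every unit vector $\widehat u$ computed from the data satisfies $U_z^T\widehat u\to0$ in probability.*

*Proof.* See Appendix. □

## V. An Example

Let $\gamma_x=\gamma_y=n^{-\alpha}$ and $\tau_x=\tau_y=n^\zeta$, with $0<\zeta<\alpha\le1$. The reduced SNRs tend to zero, so every $\Sigma$ is subcritical. By Theorem IV.3, $\min(k,J)$ is consistently estimable exactly when

$$\zeta>\frac{1+\alpha}{2}-\frac1{4J}.$$

For $\alpha=0.9$, the spectral threshold lies at SNR of order $n^{0.9}$, while the true limits are as follows.

| Task | Necessary and sufficient SNR |
|---|---|
| Detect correlation | $\tau\gg n^{7/10}$ |
| Count up to 2 components | $\tau\gg n^{33/40}$ |
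| Count up to 3 components | $\tau\gg n^{13/15}$ |
| Count up to 4 components | $\tau\gg n^{71/80}$ |

For instance, take $\tau=n^{0.8}$ and $\Theta_x=\Theta_y=I_2$. The models $K=\operatorname{diag}(1/2,0)$ and $K=I_2/\sqrt8$ can each be told from independence, but not from each other.

## VI. Conclusion

Below the joint spectral threshold, we found the exact limits for detecting and counting correlated signals with missing entries. The reduction of [3] describes detection down to $n\gamma_x\gamma_y\asymp1$ and no further. Open cases include the boundary $\Lambda=1$, the regime where $\eta_z$ is not polynomially small, and counting with arbitrary unknown loadings.

## Appendix

We write $\mathbb P\lhd\mathbb P'$ if $\mathbb P'(A_n)\to0$ implies $\mathbb P(A_n)\to0$. This holds whenever $\mathrm{KL}(\mathbb P\|\mathbb P')=O(1)$. The symbol $\tilde O$ hides powers of $\log n$. We put $\eta=\max(\eta_x,\eta_y)$, and write $\gamma_e,\varepsilon_e,w_e$ for the values attached to the type of $e$.

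### Gaussian loadings

Replace $U_z$ by a matrix $G_z$ with independent $\mathcal N(0,1/p_z)$ entries. Its polar decomposition is $G_z=U_zW_z$, where $U_z$ is uniform and independent of $W_z$, and $\mathbb E\|W_z-I\|^2=O(1/n)$.

Given $U$, $W$, the signals and the masks, the two models are Gaussian shifts of each other. Their average divergence, in either direction, is at most

$$C\sum_z\gamma_z\tau_z\,n\,\mathbb E\|W_z-I\|^2=O(1).$$

The two joint laws of $(U_x,U_y,X,Y)$ are therefore mutually contiguous. We use Gaussian loadings from now on, except in the proof of Theorem IV.2(a).

Give each vertex $v$ an independent $\sigma_v\sim\mathcal N(0,I_{k_x+k_y})$. Let $L_z$ consist of the rows of $\Sigma^{1/2}$ belonging to $z$, padded with zero rows to be square. Given $\sigma$, the values are independent, with

$$x_e\sim\mathcal N(\mu_e,1),\qquad \mu_e=\varepsilon_e\,\sigma_i^TL_{z(e)}\sigma_t\quad\text{for }e=(i,t).$$

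Assumption II.1 gives $n\gamma_e\varepsilon_e^2=O(1)$ and $\varepsilon_e^4\le n\gamma_e\varepsilon_e^4=O(n^{-\delta})$.

Let $\bar{\mathbb P}_\Sigma$ be the law of the data after each value is multiplied by an independent uniform sign.

We will use the following bound repeatedly. Let $j_1\ge\dots\ge j_r\ge1$ have sum $j$. The Hermite expansion of $\prod_l\mathrm{He}_{2j_l}$ has no term of degree below $2(2j_1-j)$, and $\mathbb E[\mathrm{He}_{2l}(x_e)\mid\sigma]=\mu_e^{2l}$. Hence, under $\mathbb P_\Sigma$ or $\bar{\mathbb P}_\Sigma$,

$$\Big|\mathbb E\Big[M_e\prod_l\varepsilon_e^{2j_l}\mathrm{He}_{2j_l}(x_e)\,\Big|\,\sigma\Big]\Big|\le\gamma_e\varepsilon_e^{2\max(j,2j_1)}\,\mathrm{poly}\le\frac{\min\{\eta^{j/2},w_e(j_1)\}}{n}\,\mathrm{poly}. \tag{6}$$

Here "poly" denotes a fixed polynomial in $|\sigma_i|$ and $|\sigma_t|$. The bound also holds when $x_e$ is an independent standard Gaussian.

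### Proof of Proposition III.1

The estimator is unbiased, and vertex-disjoint placements are independent. If two placements meet and share $r$ edges, these edges form a forest, so at least $r+1$ vertices are shared. Such pairs form a fraction $O(n^{-r-1})$ of all pairs.

Given $\sigma$, an unshared edge contributes a polynomial factor. By (6), a shared edge contributes at most $\gamma_e^{-1}\varepsilon_e^{-4b_e}\,\mathrm{poly}$, where $b_e$ is its weight in the first placement. Each overlap pattern thus adds at most

$$Cn^{-1}\prod_{e\text{ shared}}w_e(b_e)^{-1}\le C/\omega_n(b)$$

to the variance. □

### Theorems needed to prove Theorem IV.1

**Theorem A.1 (signs).** *If $\Sigma$ is subcritical, then $\bar{\mathbb P}_\Sigma\lhd\mathbb P_\Sigma$.*

*Proof.* Condition each $\sigma_v$ on $|\sigma_v|\le\log n$. This preserves independence and symmetry, and changes both laws by $o(1)$ in total variation. We show that $\mathrm{KL}(\bar{\mathbb P}_\Sigma\|\mathbb P_\Sigma)=O(1)$ for this prior. Now $|\mu_e|\le\mu_e^*:=C\varepsilon_e\log^2n=\tilde O(n^{-\delta/4})$. Fix an odd $j_0$ with $(\mu_e^*)^{j_0}\le n^{-3}$ for large $n$.

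For $\beta\in[0,1]$, independently label each observed edge *signed* with probability $\beta$, and *unsigned* otherwise. Define

$$\ell_e(\sigma)=1,\qquad \cosh(x_e\mu_e)e^{-\mu_e^2/2},\qquad e^{x_e\mu_e-\mu_e^2/2}$$

for missing, unsigned and signed edges, respectively. Put $\mathcal Z_\beta=\mathbb E_\sigma\prod_e\ell_e$. Let $\langle\cdot\rangle$ average over independent replicas $\sigma,\sigma'$ from the prior reweighted by $\prod_e\ell_e/\mathcal Z_\beta$.

Under the reference law $\mathbb Q$, the labels are as above and the $x_e$ are independent standard Gaussians. Then $\bar{\mathbb P}_\Sigma=\mathcal Z_0\mathbb Q$ and $\mathbb P_\Sigma=\mathcal Z_1\mathbb Q$. We write $\bar{\mathbb E}$ for expectation under $\bar{\mathbb P}_\Sigma$, including the labels. All bounds below are uniform in $\beta$.

With $y_e=\mu_e(\sigma)\mu_e(\sigma')$,

$$\phi_e(y_e):=\log\mathbb E_{\mathbb Q}\,\ell_e(\sigma)\ell_e(\sigma')=\log\big[1+\gamma_e(\beta\sinh y_e+\cosh y_e-1)\big]. \tag{7}$$

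Thus $\phi_e'(0)=\beta\gamma_e$, and each derivative of $\phi_e$ is $O(\gamma_e)$ near zero.

For each of the three vertex classes $A$ (rows of $X$, rows of $Y$, samples), define

$$R_A^{(j)}=|A|^{-1/2}\sum_{v\in A}(\sigma_v\otimes\sigma_v')^{\otimes j}.$$

Let $R^{(j)}$ stack these three vectors, and put $R=R^{(1)}$. Then

$$\sum_e\gamma_ey_e=\tfrac12R^TBR. \tag{8}$$

Here $B$ is symmetric, and its only nonzero blocks are $\gamma_z\tau_z\sqrt{n/p_z}\,L_z\otimes L_z$, between the rows of type $z$ and the samples, and their transposes. By (2), $\|B\|\to\sqrt\Lambda<1$.

Call a pair of replicas *bad* if $|R|^2>n^{1-\delta/4}$.

**Lemma A.1.** *For large $n$, $\bar{\mathbb E}\langle\mathbb 1_{\rm bad}\rangle\le e^{-\sqrt n}$. The same holds with one vertex deleted.*

*Proof.* Choose $\sqrt\Lambda<\lambda<\lambda'<1$. Let $\mathcal G$ be the event that $|A|^{-1}\sum_{v\in A}\sigma_v\sigma_v^T\preceq I/\lambda'$ for each class. Its complement has prior probability at most $e^{-cn}$.

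Given $\sigma'\in\mathcal G$, under the untruncated prior for $\sigma$ the vector $R$ is centered Gaussian with covariance at most $I/\lambda'$. The truncated prior has density at most 2 relative to the untruncated one. Hence $\mathbb E[e^{\lambda|R|^2/2}\mathbb 1_{\mathcal G}(\sigma')]\le C$.

Let $\mathcal Z^{\mathcal G}=\mathbb E_\sigma[\mathbb 1_{\mathcal G}\prod_e\ell_e]$. Since $\sum_e\gamma_ey_e^2=\tilde O(n^{1-\delta})$, (7) and (8) give

$$\mathbb E_{\mathbb Q}(\mathcal Z^{\mathcal G})^2+\mathbb E_{\mathbb Q}\mathcal Z_0^2\le e^{\tilde O(n^{1-\delta})}, \tag{9}$$

$$\mathbb E_{\mathbb Q}\big[\mathcal Z_\beta^2\langle\mathbb 1_{\rm bad}\mathbb 1_{\mathcal G}(\sigma)\mathbb 1_{\mathcal G}(\sigma')\rangle\big]\le e^{-cn^{1-\delta/4}},\qquad \mathbb E_{\mathbb Q}\big[\mathcal Z_\beta\langle\mathbb 1_{\mathcal G^c}\rangle\big]\le e^{-cn}. \tag{10}$$

We next bound $\mathcal Z_\beta$ from below. Deleting edge $e$ changes $\log\mathcal Z_\beta$ by at most $M_e(|x_e|\mu_e^*+\mu_e^{*2})$. The corresponding Doob martingale increment therefore has conditional moment generating function at most $\exp(Cs^2\gamma_e\mu_e^{*2})$ for $|s|\le1$. It follows that

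$$\mathbb Q\big(|\log\mathcal Z_\beta-\mathbb E_{\mathbb Q}\log\mathcal Z_\beta|>h\big)\le2e^{-h^2/(Cn\log^4n)},\qquad 0\le h\le n.$$

By (9) and the Paley–Zygmund inequality, $\mathbb Q(\mathcal Z_\beta\ge1/4)\ge e^{-\tilde O(n^{1-\delta})}$. Together these bounds give $\mathbb E_{\mathbb Q}\log\mathcal Z_\beta\ge-\tilde O(n^{1-\delta/2})$, and then

$$\mathbb Q(\log\mathcal Z_\beta<-n^{1-\delta/3})\le e^{-n^{1-3\delta/4}}.$$

Combining this with (10),

$$\mathbb E_{\mathbb Q}\langle\mathbb 1_{\rm bad}\rangle\le2e^{-n^{1-3\delta/4}}. \tag{11}$$

Cauchy–Schwarz and (9) transfer the bound to $\bar{\mathbb P}_\Sigma$. Deleting a vertex changes none of these estimates. □

Fix a vertex $v$. Let $\langle\cdot\rangle_v$ omit the factors $\ell_e$ with $e\ni v$, so that $\sigma_v$ follows its prior independently of the other vertices. Let $\mathbb E_v$ be expectation when the edges at $v$ follow $\mathbb Q$ and, independently, the other edges follow $\bar{\mathbb P}_\Sigma$. Within $\langle\cdot\rangle_v$, the overlaps $R^{(j)}$ omit $v$. Put $\Gamma=\sum_{e\ni v}\phi_e(y_e)$.

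**Lemma A.2.** *Let $F(\sigma,\sigma')$ satisfy $|F|\le n^2$, and suppose that $\langle F\rangle\ge0$ for all data. Then*

$$\bar{\mathbb E}\langle F\rangle=(1+o(1))\,\mathbb E_v\langle Fe^\Gamma\rangle_v+O(n^{-10}).$$

*If $F\ge0$ pointwise, the factor $e^\Gamma$ may be dropped.*

*Proof.* Let $V(\sigma)=\prod_{e\ni v}\ell_e(\sigma)$ and $\xi=\langle V\rangle_v$. Let $\bar\xi$ be the same quantity with every observed edge treated as unsigned. Then

$$\bar{\mathbb E}\langle F\rangle=\mathbb E_v\big[\bar\xi\,\xi^{-2}\langle FV(\sigma)V(\sigma')\rangle_v\big]. \tag{12}$$

We show that $\xi$ and $\bar\xi$ are close to 1. Gaussian hypercontractivity [17] states that $\|\mathsf T_sf\|_r\le\|f\|_2$ for $r\ge2$ and $s=(r-1)^{-1/2}$, where $\mathsf T_s$ multiplies Hermite components of degree $j$ by $s^j$. This operator replaces $\mu_e$ by $s\mu_e$ in $\ell_e$. Apply it to the values at $v$, with the labels and other data fixed:

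$$\|\xi-1\|_r^2\le\langle e^S-1\rangle_v.$$

Here $S$ sums $(r-1)y_e$ over signed edges at $v$ and $\log\cosh((r-1)y_e)$ over unsigned ones.

For replicas that are not bad,

$$\sum_{e\ni v}\gamma_ey_e=\tilde O(n^{-\delta/8}),\qquad \sum_{e\ni v}\gamma_ey_e^2=\tilde O(n^{-\delta}),\qquad \max_e|y_e|=\tilde O(n^{-\delta/2}).$$

Averaging over the independent labels gives $\mathbb E\exp(\pm n^{\delta/10}S)\le C$. We also have $|\Gamma|\le n^{-\delta/10}$. For bad replicas, $\mathbb Ee^{rS}$ and $e^{|\Gamma|}$ are at most $e^{C\log^4n}$, so their contribution is negligible by Lemma A.1.

By Jensen's inequality, $\mathbb E_v|\xi-1|^r\le C_rn^{-\delta r/20}$ for every fixed $r\ge2$. The case $\beta=0$ gives the same bound for $\bar\xi$.

Both variables are therefore within $n^{-\delta/40}$ of 1, outside an event of probability smaller than any power of $1/n$. That event contributes $O(n^{-10})$ to (12), with or without the factor $\bar\xi\xi^{-2}$, because the two integrands are bounded by $n^2\bar\xi$ and $n^2\xi^2$. Elsewhere the integrand is nonnegative, so the factor comes out as $1+o(1)$. Averaging $V(\sigma)V(\sigma')$ gives $e^\Gamma$. The last claim follows from the bounds on $\Gamma$. □

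**Lemma A.3.** *For each odd $j\le j_0$, $\ r_j:=\bar{\mathbb E}\langle|R^{(j)}|^2\rangle=O(1)$.*

*Proof.* Let $r$ be the sum of these $r_j$, which is finite. By symmetry, for $v\in A$,

$$\bar{\mathbb E}\langle|R_A^{(j)}|^2\rangle=\bar{\mathbb E}\langle|\sigma_v|^{2j}|\sigma_v'|^{2j}\rangle+\bar{\mathbb E}\langle F\rangle,\qquad F=\sum_{v'\in A\setminus\{v\}}(\sigma_v\cdot\sigma_{v'})^j(\sigma_v'\cdot\sigma_{v'}')^j.$$

The first term is $O(1)$ by Lemma A.2. The lemma also applies to $F$, because $\langle F\rangle$ is a sum of squares.

Put $\psi=\sigma_v\otimes\sigma_v'$, so that $F=\sqrt{|A|}\,\psi^{\otimes j}\cdot R_A^{(j)}$ with $v$ omitted. Since $F$ is odd in $\sigma_v$, only the odd part of $e^\Gamma$ contributes. This part is $e^{\Gamma_{\rm even}}\sinh\Gamma_{\rm odd}$.

Expand $\Gamma_{\rm odd}$ through degree $j_0$ in the $y_e$. The linear term is $\beta|A|^{-1/2}\psi\cdot(BR)_A$. The term of odd degree $l\ge3$ is $\tilde O(n^{-1/2-\delta}|R^{(l)}|)$, and the remainder is $O(n^{-2})$. Thus, for replicas that are not bad,

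$$\sqrt{|A|}\,e^{\Gamma_{\rm even}}\sinh\Gamma_{\rm odd}=\beta\,\psi\cdot(BR)_A+\tilde O(n^{-\delta/10})\Big(1+\sum_{l\le j_0,\ l\text{ odd}}|R^{(l)}|\Big).$$

Bad replicas are again negligible.

Now integrate over $\psi$, whose moments are bounded and which satisfies $\mathbb E\psi\psi^T\preceq I$. Apply Cauchy–Schwarz. Convert the resulting averages of squares back to $\bar{\mathbb E}\langle\cdot\rangle$ by the last part of Lemma A.2, noting that restoring $v$ changes each overlap by $o(1)$. Summing over $A$ gives

$$r_1\le C+\|B\|\,r_1+o(r),\qquad r_j\le C+C\sqrt{r_1r_j}+o(r).$$

Since $\|B\|\to\sqrt\Lambda<1$, these imply $r\le C+o(r)$. □

We now finish the proof of Theorem A.1. Put $\Phi(\beta)=\bar{\mathbb E}\log\mathcal Z_\beta$, so that the divergence to be bounded is $\Phi(0)-\Phi(1)$. Changing an edge $e$ from unsigned to signed multiplies $\mathcal Z_\beta$ by $1+\Delta_e$, where

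$$\Delta_e=\frac{\langle\sinh(x_e\mu_e)e^{-\mu_e^2/2}\rangle_{-e}}{\langle\cosh(x_e\mu_e)e^{-\mu_e^2/2}\rangle_{-e}}$$

and $\langle\cdot\rangle_{-e}$ omits $e$. Under $\bar{\mathbb P}_\Sigma$ the sign of $x_e$ is uniform and independent of everything else. Therefore

$$-\Phi'(\beta)=-\tfrac12\sum_e\gamma_e\,\bar{\mathbb E}\big[\log(1-\Delta_e^2)\mid M_e=1\big].$$

Since $|\Delta_e|\le\tanh(|x_e|\mu_e^*)$, we have $-\log(1-\Delta_e^2)\le\Delta_e^2\cosh^2(x_e\mu_e^*)$. The denominator of $\Delta_e$ is at least $1/2$, and its numerator is

$$\sum_{j\le j_0,\ j\text{ odd}}\frac{\mathrm{He}_j(x_e)}{j!}\langle\mu_e^j\rangle_{-e}+O(n^{-3}e^{2|x_e|}).$$

Given the other edges, the density of $x_e$ relative to $\mathcal N(0,1)$ is at most $\cosh(x_e\mu_e^*)$. Also $\bar{\mathbb E}\langle\mu_e^j\rangle_{-e}^2\le\delta^{-1}\bar{\mathbb E}\langle\mu_e^j\rangle^2$, because $e$ is missing with probability at least $\delta$. Consequently, with $j$ running over odd integers up to $j_0$,

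$$-\Phi'(\beta)\le C\sum_j\bar{\mathbb E}\Big\langle\sum_e\gamma_ey_e^j\Big\rangle+o(1)\le C\sum_{j,z}n\gamma_z\varepsilon_z^{2j}\,r_j+o(1)=O(1).$$

Integrating over $\beta$ proves the theorem. □

**Theorem A.2 (magnitudes).** *If $\Omega_n=O(1)$, then $\bar{\mathbb P}_\Sigma\lhd\bar{\mathbb P}_{\Sigma'}$.*

*Proof.* We use the untruncated prior. Reveal the masks, and then the values in a fixed order. For an observed edge $e$, the conditional density of $x_e$ relative to $\mathcal N(0,1)$ is

$$\pi_e(x)=\big\langle\cosh(x\mu_e)e^{-\mu_e^2/2}\big\rangle,$$

where $\langle\cdot\rangle$ now denotes the posterior given the earlier values. In expectations of functions of $x$ below, the earlier values follow $\bar{\mathbb P}_\Sigma$ and $x$ is an independent standard Gaussian.

*Step 1: the expansion.* For a nonnegative integer vector $b$ indexed by edges, define $m_\Sigma(b)$ by (4), and put

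$$h_b=\prod_{f:\,b_f>0}M_f\,\varepsilon_f^{2b_f}\,\frac{\mathrm{He}_{2b_f}(x_f)}{(2b_f)!},\qquad x_e=x.$$

The likelihood of a set of edges has the formal Taylor series $\sum_bm_\Sigma(b)h_b$, with $b$ supported on that set. The density $\pi_e$ is a quotient of two such likelihoods. Its term of multidegree $b$ is

$$\sum_{r\ge0}(-1)^r\sum_{b^0+\dots+b^r=b}\ \prod_{l=0}^rm_\Sigma(b^l)h_{b^l}, \tag{13}$$

where $b^1,\dots,b^r$ are nonzero and supported on earlier edges. Likelihoods factor over connected components. Hence, for $b\ne0$, (13) vanishes unless the support of $b$ is connected and contains $e$.

Let $D=\lceil4/\delta\rceil$, and let $\widehat\pi_e$ be the sum of these terms over $\sum_fb_f\le D$. It integrates to 1 in $x$.

*Step 2: accuracy.* We claim that

$$\sum_e\mathbb E\,M_e|\pi_e-\widehat\pi_e|\to0. \tag{14}$$

Truncate the series $\cosh(x\mu)e^{-\mu^2/2}=\sum_j\mu^{2j}\mathrm{He}_{2j}(x)/(2j)!$ at $j=D$. The error has Gaussian $L^1$ norm at most $C|\mu|^{2D+2}$, so it contributes $O(n\eta^{(D+1)/2})=o(1)$ to (14). It remains to expand $\langle\mu_e^{2j}\rangle$ for $1\le j\le D$.

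The posterior has density proportional to $e^H$ relative to the prior, where

$$H=\sum_{f<e}M_f\big[\log\cosh(x_f\mu_f)-\mu_f^2/2\big].$$

Let $\mathsf N^{-1}$ divide the Hermite component of degree $l\ge1$ in $\sigma$ by $l$, and annihilate constants. For a polynomial $G$ in $\sigma$, Gaussian integration by parts (see [18]) gives

$$\langle G\rangle=\mathbb E_\sigma G+\langle\nabla H\cdot\nabla\mathsf N^{-1}G\rangle. \tag{15}$$

Expand each summand of $H$ as $M_f\sum_{l\le D}P_l(x_f)\mu_f^{2l}$ plus a tail. The $P_l$ are polynomials, and $P_1=\mathrm{He}_2/2$. Since $\tanh$ has bounded derivatives, the derivative of the tail in $\mu_f$ is at most $C|x_f|^{2D+2}|\mu_f|^{2D+1}$. Assign *order* $l$ to the $l$-th term, order $D+1$ to the tail, and order $j$ to the starting polynomial $\mu_e^{2j}$.

Apply (15) repeatedly, adding orders, and discard a term once its total order exceeds $D$. This ends after at most $D$ rounds. If all $\mu_f$ are multiplied by a scalar $s$, with the data fixed, the discarded terms are $O(s^{2D+2})$ as $s\to0$. The retained terms therefore form the Taylor polynomial $\widehat\pi_e$.

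There are boundedly many discarded terms $\langle G_e\rangle$. Each $G_e$ is a sum over edge sequences of bounded length that form a connected graph together with $e$. Each summand is a product of edge factors and a polynomial in the vertex variables, with bounded degree and coefficients.

By Jensen's inequality, $\mathbb E\,M_e\langle G_e\rangle^2\le\mathbb E\,M_eG_e^2$, the latter under the joint law of $\sigma$ and the data. Expand the square and condition on $\sigma$. A distinct edge $f$ carrying total order $l$ contributes at most

$$\gamma_f\varepsilon_f^{2\max(l,2)}\,\mathrm{poly}\le n^{-1}\eta^{l/2}\,\mathrm{poly}.$$

For $l\ge2$ this is an absolute bound. For $l=1$ it uses $\mathbb E[\mathrm{He}_2(x_f)\mid\sigma]=\mu_f^2$.

A connected graph with $r$ edges has $O(n^{r+1})$ placements, and the total order in the square is at least $2D+2$. Hence $\sum_e\mathbb E\,M_eG_e^2=O(n\eta^{D+1})=O(n^{-3})$. Cauchy–Schwarz over the $O(n^2)$ edges proves (14).

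The same count, using (6), gives

$$\sum_e\mathbb E\,M_e(\widehat\pi_e-1)^{2D}=O(n\eta^D)=o(1). \tag{16}$$

*Step 3: comparing the two models.* Define $\widehat\pi_e'$ from $\Sigma'$. We claim that

$$\sum_e\mathbb E\,M_e(\widehat\pi_e-\widehat\pi_e')^2\le C\Omega_n+o(1). \tag{17}$$

Expand the difference by (13), keeping only connected supports that contain $e$, and then expand the square. The union of the two supports in each product is connected. Suppose it has $r$ edges.

If the union contains a cycle, it has $O(n^r)$ placements, and (6) bounds its contribution by $O(\eta)$.

If the union is a tree, a nonzero product contains some $h_{b^l}$ with $m_\Sigma(b^l)\ne m_{\Sigma'}(b^l)$. Moments factor over components, so some component $b$ of $b^l$ is a weighted tree whose two moments differ. Use the bound $w_f(b_f)/n$ from (6) on the edges of $b$, and $1/n$ on the other edges. The contribution is at most $C\omega_n(b)\le C\Omega_n$. There are finitely many patterns, which proves (17).

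*Step 4: contiguity.* Clip $\widehat\pi_e-1$ to $[-1/4,1/4]$, subtract its Gaussian mean in $x$, and add 1. This gives a density $q_e$ with values in $[1/2,3/2]$. Let $\nu$ be the law with the same masks and these conditional densities. Define $q_e'$ and $\nu'$ in the same way.

Couple the values one at a time. By (14) and (16), $\nu$ is within $o(1)$ of $\bar{\mathbb P}_\Sigma$ in total variation. Likewise $\nu'$ is within $o(1)$ of $\bar{\mathbb P}_{\Sigma'}$.

Let $d_e=M_e\|q_e-q_e'\|_2^2$, with the Gaussian norm in $x$. Clipping and centering are contractions, so by (17) the sum $\sum_ed_e$ is tight under $\bar{\mathbb P}_\Sigma$, and hence under $\nu$.

We conclude by the standard argument for Hellinger processes [19]. Under $\nu$, the increment of $\log(d\nu/d\nu')$ at $e$ has conditional mean in $[0,2d_e]$ and conditional second moment at most $6d_e$. Stop before the predictable sum $\sum_ed_e$ exceeds a large constant, and apply Chebyshev's inequality. This shows that $\log(d\nu/d\nu')$ is tight under $\nu$. Thus $\nu\lhd\nu'$. □

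### Proof of Theorem IV.1

If $\Omega_n\to\infty$, choose for each large $n$ a tree attaining the supremum. It comes from a fixed finite list. By Proposition III.1, choosing the model whose moment is closer to $\widehat m(b)$ is consistent.

Otherwise, pass to a subsequence along which $\Omega_n$ is bounded. Theorems A.1 and A.2 give

$$\bar{\mathbb P}_\Sigma\lhd\mathbb P_\Sigma,\qquad \bar{\mathbb P}_\Sigma\lhd\bar{\mathbb P}_{\Sigma'}\lhd\mathbb P_{\Sigma'}.$$

For a consistent test, both the acceptance and the rejection region would have vanishing $\bar{\mathbb P}_\Sigma$-probability. This is impossible. □

### Proof of Theorem IV.2

(a) Uniform loadings satisfy the stated bound with probability tending to one, so we fix the loadings. The samples are then independent, and $\mathbb E[E_{z,t}\mid s_{z,t}]=\gamma_z\tau_z|s_{z,t}|^2$. Since $\operatorname{Cov}(|s_x|^2,|s_y|^2)=2\|K\|_F^2$,

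$$\mathbb ET=(1+o(1))\,\|K\|_F^2\sqrt{n\eta_x\eta_y/(c_xc_y)}.$$

Under the null the mean is zero.

Given the signal, $E_{z,t}$ is a sum of $p_z$ independent terms. The mean of each unmasked entry is $o(1)|s_{z,t}|$, so each term has second and fourth moments at most $C\gamma_z(1+|s_{z,t}|^8)$. Also $\gamma_zp_z$ is bounded below, and $\gamma_z\tau_z$ is bounded. Hence $E_{z,t}/\sqrt{\gamma_zp_z}$ has bounded fourth moment, and $\operatorname{Var}T=O(1)$ under both hypotheses. Chebyshev's inequality completes the proof.

(b) Setting $K=0$ does not increase (2). It changes only the moments of trees with edges of both types, so $\Omega_n\le n\eta_x\eta_y$. Apply Theorem IV.1. □

### Proof of Corollary IV.1

Here $n\eta_x\eta_y=1/(n\gamma_x\gamma_y)$. By Theorem IV.2, it remains to give a test when $\Lambda>1$.

Put $N_e=M_ex_e/\sqrt{\gamma_e}$. Given $\sigma$ with $\max_v|\sigma_v|\le\log n$, the $N_e$ are independent, with means $\sqrt{\gamma_e}\mu_e=\tilde O(n^{-1/2})$ and variances $1+o(1)$.

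Fix $l\ge2$. For each simple cycle $\mathcal C$ of length $2l$ using both types of row, let $\alpha_{\mathcal C}=\mathbb E_\Sigma\prod_{e\in\mathcal C}\sqrt{\gamma_e}\mu_e=O(n^{-l})$. Define $T_l=\sum_{\mathcal C}\alpha_{\mathcal C}\prod_{e\in\mathcal C}N_e$. Summing over the sequences of row types gives

$$\sum_{\mathcal C}\alpha_{\mathcal C}^2\to v_l:=\frac{\operatorname{tr}\mathcal K^l-a_x^l-a_y^l}{2l},$$

where $\mathcal K$ is the $2\times2$ matrix in (2). Since $\Lambda>\max(1,a_x,a_y)$, we have $v_l\to\infty$.

Expand each $N_e$ about its conditional mean.

- The term containing only means has variance $O(1/n)$, because disjoint cycles are independent. Its expectation is $v_l+o(1)$ under $\Sigma$ and zero under the null.
- The fully centered term has conditional variance $v_l+o(1)$.
- Any other centered monomial has $f$ edges and $f+r$ vertices, with $r\ge1$. Its coefficient is $\tilde O(n^{-f/2-r})$. There are $O(n^{f+r})$ such monomials and they are orthogonal, so their total variance is $o(1)$.

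The test $T_l>v_l/2$ therefore has errors at most $4/v_l+o(1)$. Letting $l$ grow slowly with $n$ gives a consistent test. □

### Proof of Theorem IV.3

(a) For $j\le J$, take the path with $j$ samples and $j+1$ rows of alternating types, with all weights equal to 1. This path and all its subpaths have visibility at least $\omega:=n(\eta_x\eta_y)^J$.

Compute its moment by integrating the vertices from one end. An internal row, and an internal sample entered from the $x$ side, act on the current quadratic form by

$$A\mapsto(\operatorname{tr}A)I+2A,\qquad A\mapsto\operatorname{tr}(A\Theta_x)\,\Theta_y+2K^TAK,$$

respectively. The formula from the $y$ side is symmetric. In each case the first summand ends one subpath and starts another.

For a subpath $\mathcal P$, let $\chi(\mathcal P)$ be the term that takes the second summand at every internal vertex. Then $m_\Sigma(\mathcal P)$ is the sum, over partitions of $\mathcal P$ into consecutive subpaths, of the products of their $\chi$ values. By induction on length, $\chi(\mathcal P)$ is a universal polynomial in the moments of subpaths. For the whole path,

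$$\chi=2^{2j-1}\operatorname{tr}\big[(KK^T)^j\big].$$

Proposition III.1 and Newton's identities now give estimates $\widehat e_1,\dots,\widehat e_J$ of the elementary symmetric functions $e_j$ of the eigenvalues of $KK^T$, with errors $O_P(\omega^{-1/2})$. We have $e_j>0$ for $j\le k$ and $e_j=0$ for $j>k$. Let $\widehat k$ be the largest $j\le J$ with $\widehat e_j>\omega^{-1/4}$, or zero if there is none.

(b) Let $|b|_z$ be the total weight of the edges of type $z$ in a tree $b$, and put $r=\min(|b|_x,|b|_y)$. By Wick's formula, $m_\Sigma(b)$ is a polynomial of degree at most $2r$ in $K$. The marginals are isotropic, so this polynomial is unchanged when $K$ is multiplied by orthogonal matrices on either side. It is therefore a symmetric polynomial of degree at most $r$ in the eigenvalues of $KK^T$. If $r<J$, it depends only on $e_1,\dots,e_{J-1}$.

The characteristic polynomial of $KK^T$ has $J$ simple roots, one of which is zero. A small change in its constant term, of the appropriate sign, makes all roots positive and preserves $e_1,\dots,e_{J-1}$. Choose $K'$ close to $K$ with these squared singular values. The resulting $\Sigma'$ is positive definite and subcritical.

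The two models can differ only on trees with $r\ge J$. By (5), $\Omega_n\le n(\eta_x\eta_y)^J$, and Theorem IV.1 applies. □

### Proof of Proposition IV.1

Use the truncated prior of Theorem A.1 with $\beta=1$, so that $\langle\cdot\rangle$ is the posterior under $\mathbb P_\Sigma=\mathcal Z_1\mathbb Q$. The function $\mathcal Z_1-\mathcal Z^{\mathcal G}$ is nonnegative and has $\mathbb Q$-mean at most $e^{-cn}$. Cauchy–Schwarz, (9) and (11) then give $\mathbb E_\Sigma\langle\mathbb 1_{\rm bad}\rangle\le e^{-\sqrt n}$. Hence $\mathbb E_\Sigma\langle|R|^2\rangle=o(n)$, and

$$\mathbb E|G_z^T\widehat u|^2\le\mathbb E\big\|\langle G_zG_z^T\rangle\big\|_F\le\Big(\mathbb E\big\langle\|G_z^TG_z'\|_F^2\big\rangle\Big)^{1/2}\le\Big(\frac{\mathbb E\langle|R|^2\rangle}{p_z}\Big)^{1/2}\to0.$$

Since $G_z=U_zW_z$ with $W_z\to I$ in probability, the claim follows. □
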